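# Necessary and Sufficient Conditions for Description-Independent Lower Semicontinuity of the KKT Point Set in Quadratic Programs Under Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the indefinite quadratic programs whose Karush–Kuhn–Tucker point set is lower semicontinuous under linear perturbations for every description of the feasible set by linear inequalities. Assume the known necessary conditions: the feasible set has interior points, and the KKT point set is nonempty and finite. If no KKT point has a reduced Hessian with exactly five negative eigenvalues, the property holds if and only if, at each KKT point, at least one of two cones of negative curvature is not contractible. With five negative eigenvalues this condition is sufficient but not necessary, and a second criterion covers that case too. Both results come from an exact existence theorem, under the $R_0$ condition, for KKT points on all polyhedra with a given recession cone.

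2020 Mathematics Subject Classification: 90C20, 90C31, 90C33, 57R80.

Keywords: Indefinite quadratic program, linear perturbation, KKT point set, lower semicontinuity, redundant constraint, contractibility.

## 1. Introduction

An arbitrarily small change in the data of a nonconvex quadratic program may destroy some of its Karush–Kuhn–Tucker (KKT) points. We ask which points survive. Consider the problem

$$\text{Minimize}\quad f(x):=\tfrac12x^TDx+c^Tx\quad\text{subject to}\quad x\in\Delta:=\{x\in R^n: Ax\ge b\},\tag{1}$$

where $D$ is symmetric and $A$ has no zero row. Its KKT point set $S(c,b)$ consists of those $x$ for which some $\lambda$ satisfies

$$Dx+c=A^T\lambda,\quad Ax\ge b,\quad\lambda\ge0,\quad\lambda^T(Ax-b)=0.\tag{2}$$

Only $c$ and $b$ will be perturbed. A point of $S(c,b)$ *persists* if each of its neighborhoods meets $S(c',b')$ for all $(c',b')$ close enough to $(c,b)$. The map $S(\cdot)$ is *lower semicontinuous* (l.s.c.) at $(c,b)$ if $S(c,b)$ is nonempty and all its points persist.

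Lee, Tam and Yen [11, Theorem 2.1] proved that lower semicontinuity forces $\Delta$ to have interior points and $S(c,b)$ to be finite. They showed that these conditions do not suffice, and gave four sufficient conditions on the individual KKT points. Stronger stability properties, which entail local uniqueness, are treated by Dontchev and Rockafellar [4] and by Lu and Robinson [13]. Without uniqueness, the standard sufficient condition is a nonzero topological degree; see Gowda and Pang [6].

The aim of this paper is to find the weakest sufficient condition that depends only on the function $f$ and the set $\Delta$. A *description* of $\Delta$ is a finite system $\hat Ax\ge\hat b$, without zero rows, whose solution set is $\Delta$. We call (1) *intrinsically stable* if, for every description, the KKT point set mapping is l.s.c. at $(c,\hat b)$. The variables and the objective function are never changed, and all perturbations are linear. The demand that redundancy should not matter is borrowed from game theory [10], where Govindan and Wilson [5] related it to the index of equilibria.

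We characterize intrinsic stability. Sufficiency is proved by a deformation argument of the kind familiar from Morse theory (cf. [7]). The main work is the converse, where a purely topological hypothesis has to produce a convex polyhedron on which a prescribed quadratic form has no KKT point.

For one prescribed description, our criterion is sufficient but in general not necessary. That problem includes the recognition of symmetric $R_0$-matrices that are $Q$-matrices (see [2, 15]), and it is not settled here.

The theorems are stated and proved in Sec. 2. The examples in Sec. 3 recover the conditions of [11], go beyond degree theory, and show that neither the second cone nor the exceptional dimension can be dropped.

Throughout, $|\cdot|$ is the Euclidean norm, a dot denotes the Euclidean scalar product, and $\simeq$ means homotopy equivalence. Polyhedra are convex and nonempty. The empty set is not contractible. All sets tested for contractibility are open or semialgebraic, so it suffices to contract maps of spheres into them. A *critical point* of a locally Lipschitz function is a point where its Clarke subdifferential $\partial$ contains $0$. Homogeneous means positively homogeneous.

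## 2. Main Results

A *pair* $(E,K)$ consists of a finite-dimensional real space $E$, carrying a symmetric bilinear form $[\cdot,\cdot]$, and a polyhedral convex cone $K\subset E$. Put $q(v)=[v,v]$ and

$$L=K\cap(-K),\qquad F=\{v\in E:[v,l]=0\ \ \forall l\in L\},\qquad C=\{v\in E:[v,x]\ge0\ \ \forall x\in K\}.$$

We call $C$ the *dual* of $K$. Note that $C\subset F$. Let $\nu$ be the number of negative eigenvalues of $q$ on $F$. The two cones of negative curvature are

$$N=\{v\in K\cap F:q(v)<0\},\qquad N^*=\{v\in C:q(v)<0\}.$$

The *$R_0$ condition*, which will also be used for nonpolyhedral cones, is

$$q(v)>0\quad\text{for all } v\in(K\cap C)\setminus\{0\}.\tag{3}$$

The inequality $q\ge0$ holds on $K\cap C$ in any case.

Let $P\subset E$ be closed and convex, and let $\ell$ be a linear form. A *stationary point* of $(P,\ell)$ is a point $x$ that minimizes $[x,\cdot]+\ell$ over $P$. For a polyhedron, these are the KKT points of $\frac12q+\ell$. If $\ell=0$, we speak of stationary points of $P$. The pair $(E,K)$ is *solvable* if $(P,\ell)$ has a stationary point for every $\ell$ and every polyhedron $P$ with recession cone $K$.

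To a KKT point $\bar x$ of (1) we attach the pair

$$E=\{v:(D\bar x+c)^Tv=0\},\qquad[v,v']=v^TDv',\qquad K=T_\Delta(\bar x)\cap E,$$

where $T_\Delta(\bar x)$ is the tangent cone.

**Theorem 2.1** (Conditions for lower semicontinuity). *Suppose that $\Delta$ has interior points and $S(c,b)$ is nonempty and finite.*

(a) *If at every KKT point at least one of the sets $N$, $N^*$ is not contractible, then* (1) *is intrinsically stable.*

(b) *If at some KKT point both sets are contractible and $\nu\ne5$, then one can add finitely many redundant inequalities to $Ax\ge b$ so that this point does not persist.*

**Theorem 2.2** (Conditions for existence). *Let $(E,K)$ be a pair satisfying* (3). *If $N$ or $N^*$ is not contractible, then the pair is solvable. The converse holds if $\nu\ne5$.*

A criterion valid for every $\nu$ is given in Theorem 2.5. We first connect persistence with solvability.

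**Lemma 2.3.** *Let $\Delta$ have interior points and let $\bar x$ be an isolated KKT point. Then its pair satisfies* (3). *If the pair is solvable, $\bar x$ persists in every description. Otherwise it fails to persist after suitable redundant inequalities are added.*

*Proof.* Translate $\bar x$ to $0$. Let $g=\nabla f(0)$ and $T=T_\Delta(0)$. Fix any description, again written $Ax\ge b$, with active set $I$ at $0$. For $J\subset I$, let $H_J$ be the cone generated by the rows indexed by $J$. If $g\in H_J$, then $H_J+Rg$ is the tangent cone of the polyhedron $H_J$ at $g$. Hence

$$g+\xi\in H_J\quad\text{for all small }\xi\in H_J+Rg.\tag{4}$$

If $v\in K\cap C$ and $q(v)=0$, then $Dv\in H_I+Rg$. By (4), $sv$ is a KKT point for small $s>0$. So $v=0$, which proves (3).

Suppose the pair is solvable, and perturb the data by $(\ell,\beta)$. Some $d$ satisfies $A_Id>0$, and $g\in H_I$. Hence the linear program $\min\{g^Tx:A_Ix\ge\beta_I\}$ has solutions, and its value tends to $0$ with $\beta$. Its solution set has recession cone $K$ and lies in a translate of $E$. Thus $\frac12x^TDx+\ell^Tx$ has a KKT point $x$ on that set. If $J$ indexes the rows active at $x$, then

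$$g\in H_J,\qquad Dx+\ell\in H_J+Rg.$$

We have $x\to0$ as $(\ell,\beta)\to0$. Otherwise, along a sequence with $J$ fixed, $x/|x|$ would tend to some $v\in K$ with $A_Jv=0$ and $Dv\in H_J+Rg$, contrary to (3). For small perturbations, (4) now gives $g+Dx+\ell\in H_J$, so $x$ is a KKT point of the perturbed problem.

Suppose instead that $(P,\ell)$ has no stationary point, and extend $\ell$ to $R^n$. Write $Q:=P+T=\{x:Bx\ge\beta\}$, where $B$ contains the rows of $A_I$ and has no zero row. Then $T=\{x:Bx\ge0\}$. So $Bx\ge0$, together with the inactive constraints, describes $\Delta$. Also, $P$ is the set of minimizers of $g$ on $Q$.

Perturb the objective by $\varepsilon\ell$, and replace $Bx\ge0$ by $Bx\ge\varepsilon\beta$. If $0$ persisted, there would be KKT points $x_\varepsilon\to0$, with a fixed active set along a sequence $\varepsilon\downarrow0$. The closed cone generated by the active rows contains $g+Dx_\varepsilon+\varepsilon\ell$, and hence contains $g$. Therefore $x_\varepsilon\in\varepsilon P$, and $x_\varepsilon/\varepsilon$ is a stationary point of $(P,\ell)$, a contradiction. ∎

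**Lemma 2.4.** *Let $(E,K)$ satisfy* (3).

(i) *Put $L_0=L\cap F$. The pair $(F/L_0,(K\cap F)/L_0)$ has a pointed cone and satisfies* (3). *It has the same $\nu$ and the same homotopy types of $N$ and $N^*$. It is solvable if and only if $(E,K)$ is.*

(ii) *Let $K$ be pointed, and let $\bar E$ be the quotient of $E$ by the kernel of the form. Passing to $\bar E$ preserves pointedness,* (3), *$\nu$ and the two homotopy types. If the quotient pair is not solvable, neither is $(E,K)$.*

(iii) *If $K=\{0\}$, the pair is solvable and $N=\emptyset$. If $K\neq\{0\}$ is pointed and there is no $e$ with*

$$e\in K,\qquad q(e)=1,\qquad[e,x]>0\quad\forall x\in K\setminus\{0\},\tag{5}$$

*then the pair is not solvable, and both $N$ and $N^*$ are contractible.*

*Proof.* (i) By (3), $L\cap C=\{0\}$. The linear forms vanishing on $F$ are the forms $[l,\cdot]$ with $l\in L$. It follows that $K+F=E$, and that every linear form on $L$ is the restriction of some $[x,\cdot]$.

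Given $(P,\ell)$, we may thus translate $P$ so that $\ell$ vanishes on $L$. All stationary points then lie in $P\cap F$, a nonempty polyhedron with recession cone $K\cap F$. Conversely, let $x$ be stationary for $(P\cap F,\ell)$. By the multiplier rule, for some $l\in L$ the form $[x-l,\cdot]+\ell$ is minimized over $P$ at $x$, and hence also at $x-l$. So $x-l$ is stationary for $(P,\ell)$.

Every polyhedron $P'\subset F$ with recession cone $K\cap F$ equals $(P'+K)\cap F$. Every linear form on $F/L_0$ comes from one on $E$ vanishing on $L$. This proves the assertion on solvability.

The dual of $K\cap F$ in $F$ is $(C+L)\cap F=C+L_0$, which gives (3) for the quotient. A linear map of one polyhedral cone onto another has convex fibers and a continuous section. So the homotopy types are preserved.

(ii) The kernel lies in $C$ and, by (3), meets $K$ only at $0$. This gives pointedness and (3), and the homotopy types are treated as in (i). A polyhedron without stationary points in the quotient is lifted by lifting its vertices and adding $K$.

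(iii) If $K=\{0\}$, then $P$ is compact. For the second claim we may assume, by (ii), that the form is nondegenerate. Then $K$ misses the nonempty interior of $C$. Separation gives $w\ne0$ with $w\in K$ and $-w\in C$. By (3), $w\notin C$, so $[w,x_1]<0$ for some $x_1\in K$. The polyhedron $x_1+K$ misses $C$, and therefore has no stationary point.

Since $[w,\cdot]\le0$ on $K$, a compact subset of $N$ can be moved within $N$ by $x\mapsto x+sw$, $s\ge0$. For large $s$ it is then contracted within $N$ by $(1-\tau)x+\tau x_1+sw$, $0\le\tau\le1$, because

$$q\big((1-\tau)x+\tau x_1+sw\big)\le q\big((1-\tau)x+\tau x_1\big)+2s\tau[w,x_1].$$

In particular $x_1+sw\in N$ for large $s$. Thus $N$ is contractible. The same argument applies to $C$ and $-w\notin K$, and shows that $N^*$ is contractible. ∎

It remains to treat a pointed cone admitting a vector $e$ as in (5). We keep the letters $K$, $C$ for the images in $\bar E$. Choose coordinates

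$$v=(t,u,y)\in R\times R^{p-1}\times R^\nu=\bar E,\qquad q(v)=t^2+|u|^2-|y|^2,\qquad e=(1,0,0),$$

and write $a=(t,u)$, $w=(u,y)$. As $e\in K\cap\operatorname{int}C$, we have $C=\{t\ge h(w)\}$ with $h$ finite, nonnegative and sublinear. In the manner of Toland duality [20], define

$$k(y)=\min\{|a|:(a,y)\in C\}=\min_u\sqrt{h(u,y)^2+|u|^2},\qquad\varphi(y)=k(y)^2-|y|^2.\tag{6}$$

For any such $h$, polyhedral or not,

$$\text{(3) holds}\iff\varphi\text{ has no nonzero critical point}.\tag{7}$$

Indeed, $v\in K$ means that $t\ge0$ and $(-u,y)\in t\,\partial h(0)$. So $v\in K\cap C$ and $q(v)=0$ exactly when $t=h(w)$ and $(-u,y)\in h(w)\partial h(w)$. The last inclusion says that $u$ attains the minimum in (6) and $2y\in\partial(k^2)(y)$.

We call $\varphi$ *removable* if it agrees outside a bounded set with a locally Lipschitz function $\tilde\varphi$ that has no critical points. Replacing $\tilde\varphi$ by $s^{-2}\tilde\varphi(s\,\cdot)$, we can confine the modification to any neighborhood of $0$.

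**Theorem 2.5** (A criterion for all $\nu$). *Let $K$ be pointed, and let* (3) *and* (5) *hold. Then $(E,K)$ is solvable if and only if $\varphi$ is not removable.*

Together with Lemmas 2.3 and 2.4 and the necessary conditions of [11], this characterizes intrinsic stability for every problem (1).

The next two lemmas concern removability. Put $\Sigma_\pm(\varphi)=\{y:|y|=1,\ \pm\varphi(y)>0\}$. We shall use the following fact [16, Theorems 10.8 and 24.5]. If finite convex functions converge pointwise to a finite function, they converge locally uniformly, and their subgradients at convergent points are bounded and cluster only at subgradients of the limit.

**Lemma 2.6.** *Let $k\ge0$ be finite and sublinear, and let $\varphi=k^2-|y|^2$ have no nonzero critical point. Let $G:R^\nu\to R$ be convex and sufficiently close to $k^2$, uniformly on $\{|y|\le3\}$. Put $\varphi_1=G-|y|^2$.*

(i) *If $\varphi_1$ has no critical point, then $\varphi$ is removable.*

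(ii) *If $G=k_1^2$ with $k_1\ge0$ sublinear, then $\varphi_1$ has no nonzero critical point, $\varphi_1$ is removable if and only if $\varphi$ is, and $\Sigma_\pm(\varphi_1)\simeq\Sigma_\pm(\varphi)$.*

*Proof.* Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ near $\{|y|\le1\}$ and to $0$ near $\{|y|\ge2\}$. We have

$$\partial\big(\chi\varphi_1+(1-\chi)\varphi\big)\subset\chi\,\partial\varphi_1+(1-\chi)\,\partial\varphi+(\varphi_1-\varphi)\nabla\chi.$$

By convergence of subgradients, the right side misses $0$ for $1\le|y|\le2$ when $G$ is close to $k^2$. The same holds with $\varphi$ and $\varphi_1$ interchanged. This proves everything except the homotopy equivalences.

For the same reason, there is $\delta>0$ such that $k$ and all nearby $k_1$, restricted to the unit sphere, have no critical value in $[1-\delta,1+\delta]$. By the deformation lemma, inclusions between sublevel sets of one such function, at levels in this range, are homotopy equivalences. On the sphere,

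$$\{k<1-\delta/2\}\subset\{k_1<1\}\subset\{k<1+\delta/2\}\subset\{k_1<1+\delta\}.$$

Both composites of two consecutive inclusions are homotopy equivalences, hence so is each inclusion. Superlevel sets are treated alike. ∎

Part (iii) of the next lemma is a standard use of the $h$-cobordism theorem; compare [8].

**Lemma 2.7.** *Under the assumptions of Theorem* 2.5:

(i) *$N\simeq\Sigma_+(\varphi)$ and $N^*\simeq\Sigma_-(\varphi)$;*

(ii) *if $\varphi$ is removable, both sets are contractible;*

(iii) *if both sets are contractible and $\nu\ne5$, then $\varphi$ is removable.*

*Proof.* (i) The map $(a,y)\mapsto y$ sends $N^*$ onto $\{\varphi<0\}\simeq\Sigma_-$. Its fibers are convex, and the unique minimizer in (6) gives a continuous section.

Next consider the set

$$U=\{(\theta,x):|\theta|=1,\ x=(a,y)\in K,\ |a|<\theta\cdot y\}.$$

It projects onto $N$, and the fibers are spherical caps centered at $y/|y|$. So $U\simeq N$. By separation, the ball $\{(a',\theta):|a'|\le1\}$ misses $C$ exactly when $(\theta,x)\in U$ for some $x$. Thus $U$ also projects onto $\Sigma_+$. These fibers are convex, and a partition of unity gives a section. So $U\simeq\Sigma_+$.

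(ii) The distance from $0$ to $\partial\tilde\varphi(y)$ has a positive lower bound. A partition of unity gives a bounded smooth vector field along which $\tilde\varphi$ increases at a rate bounded away from zero. Its forward flow preserves $\{\tilde\varphi>r\}$ and carries every compact subset of $R^\nu$ into that set. A map of a sphere into $\{\tilde\varphi>r\}$ extends to a ball in $R^\nu$, and the flow moves this ball into the set. Hence the set is contractible. For large $r$ it equals $\{\varphi>r\}\simeq\Sigma_+$. The backward flow handles $\Sigma_-$.

(iii) Average $k$ over rotations near the identity. By Lemma 2.6 we may then assume that $\varphi$ is smooth away from $0$. By Euler's identity, $0$ is a regular value of $\varphi$ on the unit sphere.

Let $\nu\ge6$. For small $\delta>0$, the set $V=\{|y|\le1,\ |\varphi|\le\delta\}$ is a cobordism between its ends $V\cap\{\varphi=\pm\delta\}$. The ends are homotopy equivalent to $\Sigma_\pm$, and $V$ is star-shaped, so all three are contractible. The function $\varphi$ defines a product structure near the side $V\cap\{|y|=1\}$. The relative $h$-cobordism theorem [17] says that, on a compact simply connected smooth $h$-cobordism of dimension at least six, a product structure on the side extends to the whole cobordism. After adjusting collars, we get a function on $V$ without critical points that equals $\varphi$ near $\partial V$.

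Let $\nu\le4$. The closure of $\Sigma_+$ is a compact contractible manifold of dimension at most three, so its boundary is a sphere (empty if $\nu=1$). By the smooth Schoenflies theorem in these dimensions, an isotopy of the unit sphere carries it to a hemisphere, say $\{y_1\ge0\}$. This isotopy, followed by a linear interpolation, gives a smooth path $\varphi_s$ of $2$-homogeneous functions without nonzero critical points, from $\varphi$ to $|y|y_1$. Let $s$ vary slowly enough with $\log|y|$. We obtain a function without nonzero critical points that equals $\varphi$ far away and $|y|y_1$ on the unit ball. Finally, near $0$ replace the factor $|y|$ by a smooth positive nondecreasing function of $|y|$. The derivative in $y_1$ is then positive there. ∎

We now turn to the construction of a convex set without stationary points. Convexity leaves little freedom to alter a given set. We therefore first build a set whose stationary points are confined to a $\nu$-dimensional manifold on which $q$ is constant. There a very small deformation can reproduce any prescribed function. The manifold is spacelike in the sense of pseudo-hyperbolic geometry [3], and it is generated by a flow preserving a quadratic cone, as in [18].

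Call a smooth function $\gamma$ on $R^{p-1}\times R^\nu$ *admissible* if

- for some $\varepsilon>0$, $\nabla^2\gamma\succeq2\varepsilon I$ everywhere and $\gamma(z)=\frac12+\varepsilon|z|^2$ near $0$;
- the cone $C_\gamma=\{t(1,z):t\ge0,\ \gamma(z)\le1\}$ and its dual $K_\gamma$ satisfy (3).

Both cones are generated by their compact sections $\{t=1\}$. For $v=(t,w)$ with $t>0$, put $z=w/t$, $\gamma(v)=\gamma(z)$, and

$$X(v)=t\,\big(\nabla\gamma(z)\cdot z,\ -\nabla_u\gamma(z),\ \nabla_y\gamma(z)\big).$$

Then

$$[X(v),\cdot]=-t^2d\gamma_v,\qquad[X(v),v']=tt'\,\nabla\gamma(z)\cdot(z-z')\quad(t'>0).\tag{8}$$

In particular $[X(v),v]=0$. If $\gamma(v)=1$, the vectors of $K_\gamma$ orthogonal to $v$ are the nonnegative multiples of $X(v)$.

The flow $\dot v=X(v)$ preserves $q$ and satisfies

$$\dot t=t\,\nabla\gamma\cdot z,\qquad\dot z=(-\nabla_u\gamma,\nabla_y\gamma)-(\nabla\gamma\cdot z)z.$$

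For large $|z|$, convexity gives $\nabla\gamma\cdot z\ge|\nabla\gamma|$, so $|z|$ decreases. Hence the flow exists for all positive times. On a small disc $M_0=\{q=1,\ t>0,\ u=0,\ |y|<\delta\}$ the field is tangent, and $\dot y=2\varepsilon y$. Let $M$ be the increasing union of the forward images of $M_0$.

**Lemma 2.8.** *The set $M$ is a smooth embedded $\nu$-dimensional submanifold of $\{q=1\}$ with the following properties.*

(i) *$[m,m']>1$ for distinct $m,m'\in M$, and $q$ is negative definite on the tangent spaces of $M$.*

(ii) *$X$ is tangent to $M$, and $d\gamma(X)>0$, $dt(X)>0$ on $M\setminus\{e\}$. The sets $M\cap\{t\le R\}$ are compact.*

(iii) *For some $\kappa>0$, $q(X(m))\le-\kappa t^2$ whenever $m\in M$ and $|\gamma(m)-1|\le\kappa$.*

(iv) *For some $R_0$, the restrictions of $d\gamma$ and $dt$ to $M$ are linearly independent wherever $\gamma=1$ and $t\ge R_0$.*

*The constants can be chosen uniformly in a compact smooth family of admissible functions with common $\varepsilon$ and $M_0$.*

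*Proof.* By (8), any two trajectories satisfy

$$\frac d{d\tau}[v,v']=tt'\big(\nabla\gamma(z)-\nabla\gamma(z')\big)\cdot(z-z')\ge0.$$

Since $q(v)$ and $q(v')$ are constant, a tangent vector $\xi$ transported by the flow satisfies

$$\frac d{d\tau}q(\xi)=-2t^2\,\nabla^2\gamma\big(dz(\xi),dz(\xi)\big)\le-4\varepsilon t^2|dz(\xi)|^2.\tag{9}$$

Property (i) holds on $M_0$, and hence on $M$. As $q(m-m')<0$ for $m\neq m'$, the projection $m\mapsto y$ is an injective local diffeomorphism. So $M$ is a smooth graph over an open set.

The field $X$ is tangent to $M$ and vanishes there only at $e$. Elsewhere $d\gamma(X)=-q(X)/t^2>0$ and $\dot t/t\ge\gamma-\frac12>0$. Thus $t$ grows at a definite exponential rate after a trajectory leaves a compact disc about $e$ in $M_0$. This gives (ii).

If $\dot z=0$ at a point with $\gamma(v)=1$, then $X(v)$ is a positive multiple of $v$. Then $v\in K_\gamma\cap C_\gamma$ and $q(v)=0$, which (3) excludes. So $|\dot z|$ is bounded away from zero near the compact set $\{z:\gamma(z)=1\}$. Integrate (9) for $\xi=X$ over a short fixed time interval ending at $m$. On it, $t$ changes by a bounded factor and $q(X)\le0$. This yields (iii).

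At $m\in M$ there is a $q$-orthogonal decomposition of $\bar E$ into the line through $m$, the tangent space $T$, and a space $T'$ on which $q$ is positive definite. Write $e=tm+e_T+e'$ accordingly. Then

$$dt|_T=[e_T,\cdot],\qquad-q(e_T)=t^2-1+q(e').\tag{10}$$

If $d\gamma$ and $dt$ are dependent at a point with $\gamma=1$, then $e_T$ is a multiple of $X$. Hence

$$t^2-1\le-q(e_T)=\frac{[e,X]^2}{-q(X)}\le\frac{(\nabla\gamma\cdot z)^2}\kappa,$$

which bounds $t$. All the estimates are uniform in a compact family. ∎

For $R>\max(R_0,1)$, the set

$$Z=\{m\in M:\gamma(m)\le1,\ t(m)\le R\}$$

is a compact manifold with corners, contained in $C_\gamma$.

**Lemma 2.9.** *If $R$ is large enough, every stationary point of $P_0=K_\gamma+\operatorname{conv}Z$ lies in $Z$.*

*Proof.* Let $v=x+\zeta$ be stationary, with $x\in\operatorname{conv}Z$ and $\zeta\in K_\gamma$. Then $v\in C_\gamma$, $[v,\zeta]=0$, and $x$ is a convex combination of minimizers of $[v,\cdot]$ on $Z$. The minimum is $\alpha:=[v,x]=q(v)$. By Lemma 2.8(i), $q(x)\ge1$. Therefore

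$$0\le[\zeta,x]=-q(\zeta)=\alpha-q(x)\le\alpha-1.\tag{11}$$

Let $m$ be any minimizer, and decompose $v=\alpha m+v_T+v'$ as above. The multiplier rule, (8) and (10) give

$$v_T=\mu X(m)-\lambda e_T,\qquad\mu,\lambda\ge0,$$

where $\mu=0$ unless $\gamma(m)=1$, and $\lambda=0$ unless $t(m)=R$. If $\gamma(m)=1$, then $X(m)\in K_\gamma$, so

$$0\le[v,X(m)]=\mu\,q(X)-\lambda\,dt(X).$$

This forces $\mu=\lambda=0$. Thus $v_T=-\lambda e_T$ in all cases. From $q(v)=\alpha$ we get

$$-q(v_T)=\alpha(\alpha-1)+q(v').\tag{12}$$

If $\lambda=0$, then $\alpha=1$, $v'=0$, and $v=m\in Z$.

Suppose $v\notin Z$. Then every minimizer has $\lambda>0$ and $t=R$. Hence $t(x)=R$, and

$$\beta:=t(\zeta)=[v,e]-R=(\alpha-1)R+\sqrt{q(v_T)q(e_T)}+[v',e'].$$

By (10), (12) and the Cauchy–Schwarz inequality,

$$\beta\ge(\alpha-1)R+\sqrt{\alpha(\alpha-1)(R^2-1)}.$$

If $\alpha=1$, this inequality is strict, because then $q(v')=-q(v_T)>0$ while $-q(e_T)>q(e')$. So $\beta>0$. By (11), the vector $\bar\zeta=\zeta/\beta$ satisfies

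$$|q(\bar\zeta)|\le\frac1{R^2-1},\qquad0\le[\bar\zeta,m/R]\le\frac1{R^2}\quad\text{for some minimizer }m.$$

Assume that this happens for a sequence $R\to\infty$. The vectors $\bar\zeta$ and $m/R$ lie in the compact sections $\{t=1\}$ of $K_\gamma$ and $C_\gamma$. Along a subsequence they have limits $\zeta_\infty$ and $m_\infty$, with $q(\zeta_\infty)=0=[\zeta_\infty,m_\infty]$. Thus $\gamma(m_\infty)=1$, and $\zeta_\infty$ is a positive multiple of $X(m_\infty)$. But Lemma 2.8(iii) gives $q(X(m_\infty))=\lim q(X(m))/R^2\le-\kappa$, a contradiction. ∎

**Lemma 2.10.** *Let $R$ be as in Lemma* 2.9. *Suppose that a smooth function $\rho$, defined near $Z$ in $M$, satisfies*

$$d\rho\ne\beta\,d\gamma-\lambda\,dt\tag{13}$$

*at each point of $Z$, for all $\beta,\lambda\ge0$ with $\beta(\gamma-1)=\lambda(t-R)=0$. Put $Z_\eta=\{m\in M:\gamma\le1+\eta,\ t\le R\}$. Then, for small $\eta>0$, the set*

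$$P_\eta=K_\gamma+\operatorname{conv}\{(1+\eta\rho(m))m:m\in Z_\eta\}$$

*has no stationary point.*

*Proof.* Suppose that $v_j$ is stationary for $P_{\eta_j}$, with $\eta_j\downarrow0$. We have $v_j\in C_\gamma$ and $q(v_j)\le O(|v_j|)$. So the sequence is bounded, since otherwise a limiting direction would violate (3). Passing to a subsequence, $v_j$ tends to a stationary point $m_0$ of $P_0$. By Lemma 2.9, $m_0\in Z$.

The function $[m_0,m]=1-\frac12q(m-m_0)$ on $M$ has $m_0$ as its only minimizer, with positive definite Hessian there. Take a chart at $m_0$ in which the active ones among $\gamma$ and $t$ are coordinates. In it, $Z_{\eta_j}$ is convex near $m_0$. Consequently, for large $j$, the function $(1+\eta_j\rho(m))[v_j,m]$ has a unique minimizer $m_j$ on $Z_{\eta_j}$, and $m_j\to m_0$. Stationarity gives

$$v_j=(1+\eta_j\rho(m_j))m_j+\beta_jX(v_j),$$

where $0\le\beta_j\to0$, and $\beta_j=0$ unless $\gamma(v_j)=1$.

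We claim that $\gamma(m_j)\le1$ for large $j$. Indeed, $\gamma(m_j)=\gamma(v_j-\beta_jX(v_j))$. If $\beta_j>0$ infinitely often, then $\gamma(m_0)=1$, so $d\gamma(X)>0$ at $m_0$ and $\gamma(m_j)\le\gamma(v_j)\le1$. Otherwise the claim is immediate.

The constraint $\gamma\le1+\eta_j$ is therefore inactive at $m_j$. On the tangent space at $m_j$, the multiplier rule reads

$$\eta_j[v_j,m_j]\,d\rho+(1+\eta_j\rho)\beta_j[X(v_j),\cdot]+\lambda_j\,dt=0,$$

where $\lambda_j\ge0$, and $\lambda_j=0$ unless $t(m_j)=R$. Divide by $\eta_j+\beta_j+\lambda_j$ and pass to a limit. By (8),

$$\eta_*d\rho-\beta_*t^2d\gamma+\lambda_*dt=0\quad\text{at }m_0.$$

Here the coefficients $\eta_*,\beta_*,\lambda_*$ are nonnegative with sum $1$, and $\beta_*(\gamma-1)=\lambda_*(t-R)=0$. If $\eta_*=0$, this contradicts Lemma 2.8(ii) or (iv). If $\eta_*>0$, it contradicts (13). ∎

*Proof of Theorem 2.5.* Suppose first that $(P,\ell)$ has no stationary point, where $P\subset E$ is a polyhedron with recession cone $K$. On $\bar E$, define the polyhedral convex function

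$$\sigma(v)=\sup_{x\in P}\big(-[v,x]-\ell(x)\big).$$

By (5), $|\ell|\le r[e,\cdot]$ on $K$ for some $r$. Hence $C+re\subset\operatorname{dom}\sigma\subset C-re$, and $\sigma(v)=O(1+|v|)$ on its domain. It follows that

$$G(y)=\min_a\big(|a|^2+2\sigma(a,y)\big)$$

is finite and convex, and that $s^{-2}G(sy)\to k(y)^2$ as $s\to\infty$.

Assume that $2y\in\partial G(y)$. Let $a$ attain the minimum and put $v=(a,y)$. Then the form $-[v,\cdot]$ is a subgradient of $\sigma$ at $v$. As $P$ is polyhedral, it equals $-[x,\cdot]$ for some $x\in P$ attaining the supremum. This $x$ is stationary for $(P,\ell)$, a contradiction. So $G-|y|^2$ has no critical point. Lemma 2.6(i), applied to $s^{-2}G(s\,\cdot)$, shows that $\varphi$ is removable.

Now suppose that $\varphi$ is removable. By Lemma 2.4(ii), we may work in $\bar E$. To apply Lemma 2.10 we need to know the shape of $Z$. We find it by deforming $C$ while keeping $k$ fixed. Put

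$$\Gamma_s(u,y)=\begin{cases}h(u,(1-s)y)^2+\big(1-(1-s)^2\big)k(y)^2,&0\le s\le1,\\(2-s)\,h(u,0)^2+k(y)^2,&1\le s\le2,\end{cases}$$

and set $\Gamma_s=h^2$ for $s\le0$, $\Gamma_s=k^2$ for $s\ge2$. Each $\Gamma_s$ is nonnegative, convex and $2$-homogeneous, and $\min_u(\Gamma_s+|u|^2)=k^2$. By (7), each cone $\{t\ge\sqrt{\Gamma_s(w)}\}$ and its dual satisfy (3).

Let $J_\varepsilon$ be a product of even smooth probability densities supported in $[-\varepsilon,\varepsilon]$. Convolving in $(s,z)$, define

$$\gamma_s=J_\varepsilon*\max(\Gamma_s,\tfrac12)+\varepsilon|z|^2,\qquad-1\le s\le3.$$

As $(s,\varepsilon)\to(s_0,0)$, the cones $C_{\gamma_s}$ converge to $\{t\ge\sqrt{\Gamma_{s_0}}\}$, and their duals converge to its dual. By compactness, all $\gamma_s$ are admissible when $\varepsilon$ is small. Jensen's inequality gives $\gamma_{-1}\ge h^2$, so $K\subset K_{\gamma_{-1}}$. For small $\varepsilon$, the same convergence gives

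$$q>0\quad\text{on }(K_{\gamma_{-1}}\cap C)\setminus\{0\}.\tag{14}$$

Let $M^s$ and $Z^s$ be the sets constructed from $\gamma_s$.

At $s=3$ we have $\gamma_3(u,y)=\hat\gamma(y)+\varepsilon|u|^2$, where $\hat\gamma=J_\varepsilon*\max(k^2,\frac12)+\varepsilon|y|^2$. The hyperboloid $\{u=0,\ q=1,\ t>0\}$ is invariant, and its backward trajectories tend to $e$. So it equals $M^3$. In the coordinate $y/t$, again denoted by $y$,

$$Z^3=\{y:\hat\gamma(y)\le1,\ |y|^2\le1-R^{-2}\}.$$

Choose $\tilde\varphi$ without critical points and equal to $\varphi$ outside a small ball on which $k<\frac12$ and $|y|<\frac12$. We claim that $\rho=-J_\varepsilon*\tilde\varphi$ satisfies (13) on $Z^3$ whenever $\varepsilon$ and $1/R$ are small enough.

If not, normalize the multipliers and pass to a limit as $\varepsilon\to0$, $R\to\infty$. We obtain $y$ with $k(y)\le1$, $|y|\le1$, and

$$0\in\theta\,\partial\tilde\varphi(y)+\beta\,\partial(k^2)(y)-2\lambda y.$$

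Here $\theta,\beta,\lambda\ge0$ have sum $1$, with $\beta=0$ unless $k(y)=1$, and $\lambda=0$ unless $|y|=1$. Since $\tilde\varphi$ has no critical point, $\beta+\lambda>0$, so $\tilde\varphi=\varphi$ near $y$. Thus $(\theta+\beta)\xi=2(\theta+\lambda)y$ for some $\xi\in\partial(k^2)(y)$. Taking the scalar product with $y$ gives

$$(\theta+\beta)k(y)^2=(\theta+\lambda)|y|^2.$$

This is impossible if $k(y)<1$ or $|y|<1$. Hence $k(y)=|y|=1$ and $\xi=2y$, contrary to (7). The claim follows.

Fix a small $\varepsilon$, and then a large $R$. By Lemma 2.8, $\{(s,m):m\in Z^s\}$ is a compact manifold with corners. The constraints $\gamma_s\le1$ and $t\le R$ have independent differentials on $M^s$ wherever they are active. By Ehresmann's theorem for manifolds with corners, there is a diffeomorphism $Z^{-1}\to Z^3$ preserving both faces. Condition (13) is invariant under such diffeomorphisms. Lemma 2.10 therefore yields a closed convex set $P_\eta$, with recession cone $K_{\gamma_{-1}}$, that has no stationary point.

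Finally, take increasing polytopes $\Pi_j\subset P_\eta$ whose union is dense in $P_\eta$. The polyhedra $K+\Pi_j$ lie in $P_\eta$ and have recession cone $K$. Suppose each has a stationary point $x_j$. Then $x_j\in C$ and $q(x_j)\le[x_j,x_0]$ for a fixed $x_0\in\Pi_1$. By (14), the sequence is bounded. Any of its cluster points is stationary for $P_\eta$, a contradiction. So the pair is not solvable. ∎

*Proof of Theorems 2.1 and 2.2.* By Lemma 2.4, it suffices to prove Theorem 2.2 for a pointed cone satisfying (5). In that case it follows from Theorem 2.5 and Lemma 2.7. Theorem 2.1 then follows from Lemma 2.3. ∎

## 3. Examples

The sufficient conditions of [11] are all cases in which one of the two cones is empty.

*Example 3.1.* Consider conditions (c1)–(c4) of [11, Theorem 2.2].

- Under (c1), the point is a local solution. Then $q\ge0$ on $K$, so $N=\emptyset$.
- Under (c2), read as in its proof (no constraint is active), and under (c3), which includes strict complementarity, $K$ is a subspace. Then $q$ vanishes on $K\cap F$, so $N=\emptyset$.
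- Under (c4), the gradient vanishes and $A_ID^{-1}A_I^T$ is positive definite, $I$ being the active set. Then $C=\{D^{-1}A_I^T\mu:\mu\ge0\}$, so $N^*=\emptyset$.

In [11, Example 3.1], where $D=\operatorname{diag}(-1,-2)$, the point $(1,0)$ does not persist. There $K=R\times R_+$, and $N$, $N^*$ are the two open halves of the vertical axis. Both are contractible, as Theorem 2.2 and Lemma 2.3 require.

The next family, in the spirit of Motzkin and Straus [14], shows that contractibility cannot be replaced by a degree, by homology, or by any algorithmic test.

*Example 3.2.* Let $H$ be the adjacency matrix of a graph on $n\ge1$ vertices, and let $\mathcal I$ be the simplicial complex of its independent sets. Consider

$$\min\Big\{\tfrac12x^T(2H-I)x+\sum_{i=1}^7\big(2s_i-\tfrac12s_i^2\big):\ x\in R^n_+,\ s\in[0,1]^7\Big\}.\tag{15}$$

We show that (15) *is intrinsically stable if and only if $\mathcal I$ is not contractible.*

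Suppose $0\neq x\ge0$ and $(Hx)_i=\mu x_i$ on the support of $x$. Looking at the smallest positive coordinate, we find that $\mu=0$ or $\mu\ge1$. Since $\mu=\frac12$ is excluded, the origin is the only KKT point of (15). Its pair is

$$E=R^n\times\{s:\textstyle\sum s_i=0\},\qquad K=R^n_+\times\{0\},$$

and $\nu\ge6$.

The same observation shows that $x^THx$ has no KKT value in $(0,1)$ on the nonnegative part of the unit sphere. So its strict sublevel sets at levels in $(0,1)$ are all homotopy equivalent. The function is semialgebraic, so at small levels they have the homotopy type of its zero set, which is a copy of $\mathcal I$. The level $\frac12$ gives $N\simeq\mathcal I$.

It remains to check that $N^*$ is contractible when $N$ is. By Lemma 2.4(iii), we may assume (5). In suitable coordinates $\varphi(y,s)=\varphi_0(y)-|s|^2$, with $s\in R^6$. By Lemmas 2.6 and 2.7(i), $N$ and $N^*$ have the homotopy types of the two sides of a smooth hypersurface in a sphere. So $N^*$ is acyclic by Alexander duality. Deleting the subspace $\{s=0\}$, of codimension six, does not change the fundamental group of the open set $\{\varphi<0\}$. What remains deformation retracts onto $R^6\setminus\{0\}$ by shrinking $y$. Hence $N^*$ is also simply connected, and therefore contractible. Theorem 2.1 now proves the assertion.

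The complementarity problem with matrix $2H-I$ and constant vector $(1,\dots,1)$ has exactly the indicator vectors of the independent sets $J$ as solutions. They are nondegenerate, with indices $(-1)^{|J|}$. So the degree of $2H-I$ is $1-\chi(\mathcal I)$, where $\chi$ is the Euler characteristic.

Every finite complex occurs as $\mathcal I$ after barycentric subdivision. If it is acyclic but not simply connected, then the degree and the reduced homology of $N$ vanish, and yet (15) is intrinsically stable.

Contractibility of finite simplicial complexes is undecidable, by a theorem of Novikov (see [19, Appendix]). Hence *no algorithm decides intrinsic stability*, even for the programs (15). On the other hand, failure of lower semicontinuity for a given description, or for some description with a given number of rows, is a first-order statement over the reals. It is therefore decidable by Tarski's theorem. Two facts follow. The number of inequalities needed in Theorem 2.1(b) has no computable bound in terms of the data. Also, some programs (15) are l.s.c. as written but not intrinsically stable.

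The last example shows that both cones are needed, and that the exception $\nu=5$ is real.

*Example 3.3.* Let a smooth hypersurface $\Sigma$ divide the unit sphere of $R^5$ into compact manifolds $W_+$ and $W_-$. Take a $2$-homogeneous function $\psi$, smooth and without critical points away from $0$, that vanishes on $\Sigma$ and satisfies $\pm\psi>0$ on $\operatorname{int}W_\pm$. After $\psi$ is multiplied by a small constant, $|y|^2+\psi$ is convex and positive away from $0$. Approximate it by $k^2$, with $k$ polyhedral, sublinear and positive away from $0$. Let $K$ be the dual of $\{(t,y):t\ge k(y)\}$ with respect to $t^2-|y|^2$, and consider the program in six variables

$$\min\{\tfrac12(t^2-|y|^2):(t,y)\in K\}.\tag{16}$$

The cone $K$ is pointed, has interior points, and satisfies (5) with $e=(1,0)$. By (7) and Lemma 2.6, the origin is the only KKT point. By Lemmas 2.6 and 2.7(i), $N\simeq W_+$ and $N^*\simeq W_-$. By Lemma 2.3, Theorem 2.5 and Lemma 2.6, (16) is intrinsically stable exactly when $\psi$ is not removable.

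(a) Lickorish [12] constructed decompositions in which $W_+$ is contractible and $W_-$ is not simply connected. Then (16) is intrinsically stable although $N$ is contractible. Interchanging $W_+$ and $W_-$ gives the same conclusion for $N^*$.

(b) Akbulut's cork [1] gives a decomposition in which both pieces are contractible, but the identity of $\Sigma$ does not extend to a diffeomorphism $W_-\to W_+$; see [9, Sec. 1 and Addendum (B)].

Suppose that $\psi$ were removable. By mollifying and cutting off, we may take the modification $\tilde\psi$ to be smooth. Choose a collar $\Sigma\times[-\delta,\delta]$ in the sphere on which $\psi$ is the second coordinate. By a partition of unity there is a bounded smooth field $Y$ with $d\tilde\psi(Y)=1$ which, far from the origin and over the collar, is tangent to the spheres $|y|=\text{const}$ and follows the collar lines.

For large $r$, radial projection identifies $\{\tilde\psi=\pm r\}$ with $\operatorname{int}W_\pm$. The flow of $Y$ for time $2r$ thus gives a diffeomorphism $\operatorname{int}W_-\to\operatorname{int}W_+$. Near $\Sigma$ it is the reflection of the collar. So it extends to a diffeomorphism $W_-\to W_+$ fixing $\Sigma$, a contradiction.

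Hence (16) is intrinsically stable although both $N$ and $N^*$ are contractible. The assumption $\nu\ne5$ cannot be omitted from Theorem 2.1(b) or from the converse in Theorem 2.2.
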